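# Belief propagation, free energies, and separation of variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed points of belief propagation (BP) are the stationary points of the Bethe free energy. Proofs of this theorem of Yedidia, Freeman and Weiss handle the marginalization constraints either with Lagrange multipliers or with coordinates that eliminate them.

We show that neither is needed. The slope of the free energy toward a single configuration is, up to a constant, the logarithm of a product of local factors. At a stationary point this product is the same for every configuration, and separating its variables yields the messages.

The same argument proves the corresponding theorem for Kikuchi approximations and generalized belief propagation (GBP).

## 1 Introduction

Pearl's BP algorithm [4] computes exact marginals on a tree. Yedidia, Freeman and Weiss [10, Claim 1] identified what it computes on a graph with loops: its fixed points are the constrained stationary points of the Bethe free energy. They also related GBP to the Kikuchi free energy in the same way [10, Claim 2].

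The substantial step in either theorem is to produce messages from a stationary point, since the free energy does not mention messages. The usual method first describes all variations permitted by the constraints, through duality or a choice of coordinates. We use only the most obvious variations, those that move the beliefs toward certainty about one configuration. They satisfy the constraints automatically, and they already determine the messages. The only outside fact the argument needs is the derivative of $t\ln t$.

Section 2 gives the whole proof for BP, and Sections 3 and 4 repeat it for GBP. Potentials are positive until Section 4.1, which treats hard constraints.

## 2 Stationary points of the Bethe free energy factor into messages

Consider a finite simple graph in which node $i$ has neighbors $N(i)$, degree $q_i$, and a variable $x_i$ with finitely many states. The model is

$$P(x)\propto\prod_{ij}\psi_{ij}(x_i,x_j)\prod_i\psi_i(x_i),$$

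where $ij$ runs over the edges and $\propto$ means equality up to a positive constant.

A message $m_{ij}(x_j)$ from $i$ to $j$ is a positive function, taken up to a constant factor. BP replaces it by

$$\hat m_{ij}(x_j)\propto\sum_{x_i}\psi_{ij}\,\psi_i\prod_{k\in N(i)\setminus j}m_{ki}. \tag{1}$$

The beliefs of a set of messages are the probability distributions

$$b_i\propto\psi_i\prod_{k\in N(i)}m_{ki},\qquad b_{ij}\propto\psi_{ij}\,\frac{b_i}{m_{ji}}\,\frac{b_j}{m_{ij}}. \tag{2}$$

Write $\phi_{ij}=\psi_{ij}\psi_i\psi_j$, and let $\langle f,g\rangle$ be the sum of $fg$ over the variables of $f$. The Bethe free energy is

$$F(b)=\sum_{ij}\Big\langle b_{ij},\ln\frac{b_{ij}}{\phi_{ij}}\Big\rangle-\sum_i(q_i-1)\Big\langle b_i,\ln\frac{b_i}{\psi_i}\Big\rangle .$$

A family of probability distributions $a=\{a_i,a_{ij}\}$ is *consistent* if each $a_{ij}$ has marginals $a_i$ and $a_j$. A *stationary point* is a consistent family $b$, positive so that the gradient exists, at which $F$ has zero derivative in every direction preserving the constraints. These directions are the multiples of the differences $a-b$ with $a$ consistent.

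**Claim 1:** *(a) A set of messages is a fixed point of BP if and only if its beliefs are a stationary point of $F$. (b) Every stationary point of $F$ arises from exactly one set of messages. Hence fixed points and stationary points are in one-to-one correspondence.*

**Proof:** Let $a$ and $b$ be consistent, with $b$ positive. Since $(t\ln t)'=\ln t+1$ and each component of $a-b$ sums to zero, the slope of $F$ at $b$ in the direction $a-b$ is

$$\sum_{ij}\Big\langle a_{ij}-b_{ij},\ln\frac{b_{ij}}{\phi_{ij}}\Big\rangle-\sum_i(q_i-1)\Big\langle a_i-b_i,\ln\frac{b_i}{\psi_i}\Big\rangle . \tag{3}$$

(a) Equations (1) and (2) give $\sum_{x_i}b_{ij}\propto b_j\,\hat m_{ij}/m_{ij}$. So the messages are a fixed point exactly when their beliefs are consistent, as stationary beliefs are by definition. Conversely, if the beliefs are consistent, substitute (2) into (3). Normalization constants contribute nothing. Each message $m_{ki}$ contributes $\langle a_i-b_i,\ln m_{ki}\rangle$ once for each of the $q_i-1$ edges $ij$ with $j\ne k$, and $-(q_i-1)$ times at node $i$. The slope is therefore zero.

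(b) Let $b$ be stationary, and put $g_{ij}=\psi_{ij}b_ib_j/b_{ij}$, so that $b_{ij}/\phi_{ij}=(b_i/\psi_i)(b_j/\psi_j)/g_{ij}$. Take $a$ to be the marginals of the point mass at a configuration $x$. In (3), the $a$ terms evaluate the logarithms at $x$, and the $b$ terms total $-F(b)$. Setting (3) to zero and exponentiating gives

$$\prod_{ij}g_{ij}(x_i,x_j)=e^{-F(b)}\prod_i\frac{b_i(x_i)}{\psi_i(x_i)}\qquad\text{for every }x. \tag{4}$$

Choose an edge $ij$ and freeze all variables except $x_i$ and $x_j$. No factor of (4) other than $g_{ij}$ involves both. Solving for $g_{ij}$ therefore expresses it as a positive function of $x_i$ times a positive function of $x_j$. We take these as the messages:

$$g_{ij}(x_i,x_j)\propto m_{ji}(x_i)\,m_{ij}(x_j). \tag{5}$$

This is precisely the second equation of (2), and it determines both messages up to constants. Substituting (5) into (4) and varying $x_i$ alone gives $\prod_k m_{ki}\propto b_i/\psi_i$, which is the first equation of (2). $\square$

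### 2.1 Extension: continuous variables

The proof does not depend on finite dimension. Let each $x_i$ range over a probability space, and replace sums by integrals. Read "positive" as measurable and bounded away from $0$ and $\infty$, and let $a$ range over consistent families of bounded densities.

Equation (3) holds by dominated convergence, and part (a) is unchanged. In part (b), replace the point mass by an arbitrary bounded joint density. The logarithm of the ratio of the two sides of (4) then has mean zero under every such density, so (4) holds almost everywhere. By Fubini's theorem, almost any values of the frozen variables will serve.

### 2.2 Implications

Equation (5) gives the messages in closed form. For any state $o$ of node $i$,

$$m_{ij}(x_j)\propto\frac{\psi_{ij}(o,x_j)\,b_j(x_j)}{b_{ij}(o,x_j)} .$$

Equation (4) can be rearranged as $P\propto\prod_{ij}b_{ij}\prod_i b_i^{1-q_i}$. This is the reparameterization property of BP, due to Wainwright, Jaakkola and Willsky [7]; see also [2]. Its link with fixed points is well known, as is the equivalence of fixed points and consistency used in part (a). Freezing variables to isolate an interaction is familiar from proofs of the Hammersley–Clifford theorem [1]. The step we have not seen elsewhere is to read (4) directly off the slopes toward point masses, and so reach the messages without analyzing the constraints. We never have to prove that these directions suffice: they produce the messages, and the messages account for all other directions.

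The shortest earlier proofs we know do carry out such an analysis. The original [10] introduces multipliers for normalization and marginalization, derives two families of stationarity equations, and translates between multipliers and messages in both directions. Wainwright and Jordan [8, Section 4.1] simplify the translation by writing the entropy in terms of mutual informations, but still obtain the messages from the multiplier theorem. Watanabe and Fukumizu [9, Theorem 4] avoid multipliers. They first choose nonredundant sufficient statistics compatible across nodes and edges, and then use Legendre duality between expectation and natural parameters. The proof above needs no Lagrangian, duality theorem or change of coordinates. Its only auxiliary object is the ratio $g_{ij}$.

## 3 Kikuchi approximations

Let $R$ be a family of nonempty sets of nodes, called regions, that is closed under nonempty intersections. Let $\phi_r(x_r)$ be the product of the potentials inside region $r$. The counting numbers $c_r$ are defined, from the largest regions down, by

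$$\sum_{r\supseteq s}c_r=1\qquad(s\in R). \tag{6}$$

The Kikuchi free energy [3, 10] is

$$F_K(b)=\sum_r c_r\Big\langle b_r,\ln\frac{b_r}{\phi_r}\Big\rangle .$$

Consistency now means that $b_r$ has marginal $b_s$ whenever $s\subset r$, and stationary points are defined as before. As in (3), the slope at $b$ toward a consistent family $a$ is

$$\sum_r c_r\Big\langle a_r-b_r,\ln\frac{b_r}{\phi_r}\Big\rangle . \tag{7}$$

## 4 Generalized belief propagation

Write $r\to s$ if $s\subsetneq r$ and no region lies strictly between them. Each such arrow carries a positive message $m_{rs}(x_s)$, again taken up to a constant. Let $M(r)$ be the set of arrows $p\to s$ with $s\subseteq r$ and $p\not\subseteq r$. (In [10] the second condition is that $p\setminus s$ is disjoint from $r$. The two agree, because the region $p\cap r$ must be $s$ or $p$.)

The canonical GBP algorithm of [10] has beliefs and updates

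$$b_r\propto\phi_r\prod_{e\in M(r)}m_e, \tag{8}$$

$$\hat m_{rs}\propto\Big[\sum_{x_{r\setminus s}}\frac{\phi_r}{\phi_s}\prod_{e\in M(r)\setminus M(s)}m_e\Big]\Big/\prod_{e\in M(r,s)}m_e, \tag{9}$$

where $M(r,s)$ consists of the arrows of $M(s)\setminus M(r)$ other than $r\to s$ itself. When the regions are the edges and the nodes, these are the BP equations and $F_K=F$.

**Claim 2:** *(a) A set of messages is a fixed point of GBP if and only if its beliefs are a stationary point of $F_K$. (b) Every stationary point of $F_K$ arises from a set of messages.*

**Proof:** (a) Equations (8) and (9) give $\sum_{x_{r\setminus s}}b_r\propto b_s\,\hat m_{rs}/m_{rs}$. Every inclusion of regions is a chain of arrows, so the messages are a fixed point exactly when their beliefs are consistent. In that case, substitute (8) into (7). The message $m_{ps}$ occurs in the regions that contain $s$ but not $p$. By (6), it contributes $\langle a_s-b_s,\ln m_{ps}\rangle$ with total weight

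$$\sum_{r\supseteq s}c_r-\sum_{r\supseteq p}c_r=1-1=0 .$$

(b) Let $b$ be stationary. Define positive functions $g_r(x_r)$, from the smallest regions up, by $\phi_r/b_r=\prod_{s\subseteq r}g_s$. Using (6), and then taking $a$ in (7) to be a point mass, we find

$$\prod_s g_s=\prod_r(\phi_r/b_r)^{c_r}=e^{-F_K(b)}\qquad\text{for every }x .$$

We now separate variables one region at a time. Start with $h_r=g_r$, and remove the regions in order of decreasing size, keeping the product of the remaining $h_r$ constant in $x$.

When the turn of $r$ comes, freeze the variables outside $r$. Any other remaining region $t$ meets $r$ in the empty set or in a proper subregion of $r$. So $h_t$ becomes a constant or a function of $x_s$ for some arrow $r\to s$. Solving for $h_r$ and grouping the factors gives $h_r\propto\prod_{r\to s}m_{rs}(x_s)$ for some positive functions $m_{rs}$. Remove $r$ and multiply each such $h_s$ by $m_{rs}$. The product remains constant in $x$.

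Every $p$ with $p\to r$ is removed before $r$, so these messages satisfy

$$g_r\prod_{p\to r}m_{pr}\propto\prod_{r\to s}m_{rs}\qquad(r\in R). \tag{10}$$

Multiply (10) over all regions contained in a given $r$, including $r$ itself. Messages with both ends among these regions cancel. What is left is $(\phi_r/b_r)\prod_{e\in M(r)}m_e\propto1$, which is (8). $\square$

This argument replaces the change of multipliers outlined in [10]. It never divides by a counting number, so it covers regions with $c_r=0$, where Peltre [5] noted a difficulty in the proof of [11].

The closest earlier proofs are those of Peltre [5] and Sergeant-Perthuis [6]. Both use Möbius inversion, of which the recursion for $g_r$ is an instance. Both also use the final cancellation, which Peltre calls a Gauss formula. They obtain the messages by linear duality. Peltre also shows, using the interaction decomposition theorem, that local functions with zero sum form a boundary in his chain complex. Our removal of regions is a direct proof of a multiplicative version of that fact.

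### 4.1 Extension: hard constraints

The coding applications in [10] use potentials that take the value zero. Call $x_r$ *allowed* if $\phi_r(x_r)>0$; any restriction of an allowed state is allowed. Other states have infinite energy, so we define beliefs and messages on allowed states only and require positivity there.

Part (a) of each claim, which is the assertion made in Claims 1 and 2 of [10], then holds with its proof unchanged.

Uniqueness in Claim 1(b) becomes false. Take a cycle with equality constraints and constant $\psi_i$. For any positive $f$, sending $f$ clockwise and $1/f$ counterclockwise gives a fixed point, and all these fixed points have the same beliefs.

The existence of messages remains true. There may now be too few allowed configurations for point masses to prove it, so for this one extension we use the known duality argument [6] and claim no simplification. Define $g_r$ on allowed states as above. By (6), the slope (7) in the direction $v=a-b$ equals $-\sum_r\langle v_r,\ln g_r\rangle$. At a stationary point, this linear form vanishes whenever all the forms $\sum_{x_r}v_r$ and $\sum_{x_{r\setminus s}}v_r-v_s$, for $r\to s$, vanish. It is therefore a linear combination of them:

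$$\ln g_r=\kappa_r+\sum_{r\to s}\lambda_{rs}(x_s)-\sum_{p\to r}\lambda_{pr}(x_r),$$

with constants $\kappa_r$. This is (10) with $m=e^{\lambda}$, and (8) follows as before.
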